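# A SARD THEOREM FOR THE POINTS OF BAD BEHAVIOUR IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A minimizer of $\int L(t,x,\dot x)\,dt$ in $R^n$ may fail to be locally Lipschitz on a closed null set. We ask at which instants this can happen when all subintervals and all boundary values are allowed. For a general smooth Lagrangian it can happen at every instant. Suppose, however, that $L$ is convex in the velocity $v$, grows at least like $|v|^{1+\mu}$ with $\mu>0$, and is a smooth symbol of finite order in $v$. We prove that the bad instants are then critical values of one smooth function of one variable, and that they form a set of dimension zero. Conversely, the critical values that such a function has in the time interval are exactly the bad instants of some Lagrangian of this class, with $n=2$.

If $L$ is convex, quadratically coercive and polynomial of degree $q$ in $v$, with coefficients of class $C^{q^2}$ in $(t,x)$, then each minimizer has only finitely many bad points, whatever $n$ may be. With coefficients of class $C^k$, and $q>2k+4$ even, its bad points can include a Cantor set.

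**1. Introduction.** Given a Lagrangian $L:[a,b]\times R^n\times R^n\to R$, consider the functional

$$J(x)=\int_{a'}^{b'}L(t,x(t),\dot x(t))\,dt,\qquad a\le a'<b'\le b,$$

on arcs, that is, on absolutely continuous functions. By a *solution* we mean an arc, on any such subinterval, which minimizes $J$ among arcs with the same endpoint values. Let $\Omega(x)$ be the set of points of $[a',b']$ near which $x$ is Lipschitz. Its complement $\Sigma(x)$ in $[a',b']$ consists of the *points of bad behaviour*. Clarke and Vinter [5], extending Tonelli, showed that $\Sigma(x)$ is a closed null set under hypotheses close to those of existence theory.

They went on to look for conditions which confine these points. There are none if $L$ is autonomous, and a one-sided bound on $L_t$ leaves only one possible instant [5, §3.1]. Polynomial bounds on the Euler–Lagrange equation gave them regularity for small perturbations and on short intervals [5, §3.4], but did not say where bad points can lie in general. This suggests the following question. *If $L$ and its derivatives grow polynomially in the velocity, at which instants can some solution behave badly?* The object of interest is thus

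$$T(L)=\bigcup\{\Sigma(x): x\text{ is a solution}\}.$$

Smoothness alone does not make this set small. For $n=1$, any closed null set is $\Sigma(x)$ for some smooth $L$ (Ball and Mizel [1]; see also Davie [8] and Gratwick [11]). The set $T(L)$ is the projection on the time axis of the universal singular set of Ball and Nadirashvili [2]. In the scalar case that set is meagre [2] and has zero area [16]. However, Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7] showed that it can contain any compact purely unrectifiable set. It can therefore have dimension two, and $T(L)$ can be the whole interval. On the positive side, Clarke and Vinter [6] proved that if $n=1$ and $L$ is a polynomial in all its variables, then $\Sigma(x)$ is countable with finitely many accumulation points.

Our first purpose is to answer the question under hypotheses (H1) and (H2) below, which involve no algebraic or analytic structure. For smooth $L$, the set $T(L)$ is contained in the set of critical values of a smooth function, and every set of critical values occurs (Theorems 2.1 and 3.1). For $L$ of class $C^k$ its dimension is $O(1/k)$, and this order is correct.

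Our second purpose concerns a single solution, when $L$ is polynomial in the velocity. Although $T(L)$ may be uncountable, each $\Sigma(x)$ is finite, provided the coefficients have $q^2$ continuous derivatives, where $q$ is the degree (Theorem 3.2). The coefficients may be flat, and may vanish on complicated sets. The number of derivatives needed is independent of $n$, but it must grow with $q$ (Proposition 3.1).

We close with the hypotheses and a word on method. Write $z=(t,x)$, and let $1\le k\le\infty$.

- (H1) $L$ is convex in $v$, and $L(z,v)\ge c|v|^{1+\mu}-C$ for some $c>0$, $C$ and $0<\mu\le1$.
- (H2)$_k$ $L$ is of class $C^k$, and there is $q\ge2$ such that, for every $M$ and whenever $|\alpha|+|\beta|\le k$,
$$|\partial_z^\alpha\partial_v^\beta L(z,v)|\le C_{M,\alpha,\beta}(1+|v|)^{q-|\beta|}\qquad\text{for } |x|\le M.$$
- (H3)$_k$ (H1) holds with $\mu=1$, and $L=\sum_{|\beta|\le q}c_\beta(z)v^\beta$ with coefficients $c_\beta$ of class $C^k$.

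Clearly (H3)$_k$ implies (H2)$_k$. Smooth integrands of variable exponent or double phase type, such as $(1+|v|^2)^{r(z)/2}$ with $1<\inf r\le\sup r<\infty$, satisfy (H1) and (H2)$_\infty$.

The autonomous case rests on conservation of energy. We replace time translation by a Lipschitz vector field which nearly preserves $L$, and use Noether's identity. For analytic data, vector fields of this kind are familiar from the Lipschitz stratifications of Mostowski [13] and Parusiński [14]. We need them for nonanalytic data and with uniform bounds, and we obtain them from the selection theorem of Fefferman and Shvartsman [10]. The passage from polynomials to smooth functions by Taylor approximation and counting is Yomdin's method for Sard's theorem [18]. Our examples use the cusp mechanism of Manià [12] and Ball and Mizel [1].

**2. The Sard theorem.**

2.1. *Statement of the result.* We write $\overline{\dim}$ for upper box dimension.

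**THEOREM 2.1.** *Assume (H1) and (H2)$_k$, where $2\le k\le\infty$. There is a countable family of compact sets $E_j\subset[a,b]$ such that, for every solution $x$, one of them contains $\Sigma(x)$, and*

$$\overline{\dim}\,E_j\le\frac{\Delta}{k-1},\qquad \Delta=\frac{2^{n+1}(2n+1)q^2}{\mu^2}.\tag{2.1}$$

*Under (H3)$_k$ one may take $\Delta=(n+1)q^2/2$. If $k=\infty$, each $E_j$ has box dimension zero, and $T(L)$ is contained in the set of critical values of a $C^\infty$ function $g:R\to R$.*

The sets $E_j$ depend only on $L$. Since the universal singular set lies in $T(L)\times R^n$, we obtain the following.

**COROLLARY.** *Under (H1) and (H2)$_\infty$, the set $T(L)$ has Hausdorff and packing dimension zero, and the universal singular set has Hausdorff dimension at most $n$.*

2.2. *Reduction to passages between energy levels.* In §§2.2 and 2.3 we use only (H1) and (H2)$_1$. Fix $M$, consider solutions with $|x|\le M$, and put

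$$\kappa=\mu/q\le 1/q,\qquad z(t)=(t,x(t)).$$

Positive constants $c,C$ depend on $L$ and $M$. Throughout, $R$ is a parameter exceeding a constant which depends only on $L$ and $M$.

We use the following facts from [5, Theorem 2.1]. Solutions exist for all boundary values. The set $\Omega=\Omega(x)$ is relatively open and has full measure. If $x$ is Lipschitz on a one-sided neighbourhood of $\tau$, then $\tau\in\Omega$.

On compact subintervals of $\Omega$ the Euler–Lagrange and du Bois-Reymond equations hold [4, §2.2]. Thus there are locally Lipschitz functions $p,h$ on $\Omega$ such that, almost everywhere,

$$p=L_v,\qquad h=p\cdot\dot x-L,\qquad \dot p=L_x,\qquad \dot h=-L_t.\tag{2.2}$$

LEMMA 2.1. *At almost every point of $\Omega$:*

(a) *if $h\ge R$, then $|\dot x|\ge cR^{1/q}\ge1$;*

(b) *if $h\le8R$, then $|p|\le CR^{1-1/q}$, $|\dot x|\le CR^{1/\mu}$ and $|L|\le CR(1+|\dot x|)$;*

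(c) *if $h\le 8R$ and (H3)$_1$ holds, then $|\dot x|\le CR^{1/2}$.*

PROOF. By (H2), $h\le C(1+|\dot x|)^q$, which gives (a).

By convexity, $h\ge p\cdot w-L(z,w)$ for all $w$. The choice $w=0$ gives $h\ge-C$, and the choice $w=R^{1/q}p/|p|$ gives the bound on $p$. The rest of (b) follows from

$$c|\dot x|^{1+\mu}-C\le L=p\cdot\dot x-h\le CR|\dot x|+C.$$

For (c), let $\phi(r)=L(z,r\dot x)$. Then

$$\int_0^1r\phi''\,dr=h+\phi(0),\qquad \int_0^1(1-r)\phi''\,dr=\phi(1)-\phi(0)-\phi'(0)\ge c|\dot x|^2-C.$$

Now $\phi''$ is a nonnegative polynomial of degree at most $q-2$. The two integrals are comparable, because all norms on the space of polynomials of this degree are equivalent. $\square$

A *passage at level $R$* is a compact interval $I\subset\Omega$ with these properties: $R\le h\le8R$ on $I$; $h$ equals $R$ at one endpoint and $8R$ at the other; and

$$\int_I|\dot x|\,dt\le R^{-\kappa}.\tag{2.3}$$

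On a passage $|\dot x|\ge1$. Hence $|\dot z|\le2|\dot x|$, and $z(I)$ has diameter at most $2R^{-\kappa}$.

LEMMA 2.2. *For each solution $x$ there is $R(x)$ such that, whenever $R\ge R(x)$ and $\tau\in\Sigma(x)$, the interval $[\tau-R^{-\kappa},\tau+R^{-\kappa}]$ contains a passage at level $R$.*

PROOF. Choose a closed interval $I_0$ of length $R^{-\kappa}$ which contains $\tau$ and lies in the domain of $x$. Let $S=\{t\in I_0\cap\Omega:h(t)\ge R\}$. By Lemma 2.1(a),

$$|S|\le\int_S|\dot x|\,dt\le CR^{-\kappa}\int_{I_0}|\dot x|^{1+\mu}dt.$$

Since $|\dot x|^{1+\mu}$ is summable, the right side is less than $R^{-\kappa}$ for large $R$, uniformly in $\tau$. So $h(t_0)<R$ for some $t_0\in I_0\cap\Omega$.

Move from $t_0$ towards $\tau$, and let $\tau'$ be the first point of $\Sigma(x)$ encountered. Between $t_0$ and $\tau'$ the function $h$ is not bounded above. Otherwise, by Lemma 2.1(b), $x$ would be Lipschitz on one side of $\tau'$. Take the first point at which $h=8R$, and the last one before it at which $h=R$. The interval between them lies in $S$, and so satisfies (2.3). $\square$

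The next lemma says that $L$ has no approximate symmetry along a passage.

LEMMA 2.3. *There is $\varepsilon_0>0$, depending on $L$ and $M$, with the following property. Let $I$ be a passage at level $R$, and put $\Lambda=\varepsilon_0R^\kappa$. Then no Lipschitz function $Z=(\sigma,\xi):I\to R\times R^n$ satisfies, almost everywhere,*

$$|\sigma-1|\le\tfrac12,\qquad|\xi|\le\Lambda,\qquad|\dot Z|\le\Lambda|\dot x|,\qquad|Z\cdot\nabla_zL(z,\dot x)|\le\Lambda R|\dot x|.\tag{2.4}$$

PROOF. Given such a $Z$, set $Q=\sigma h-\xi\cdot p$. By (2.2) and Lemma 2.1,

$$|\dot Q|=|\dot\sigma h-\dot\xi\cdot p-Z\cdot\nabla_zL|\le C\Lambda R|\dot x|.$$

By (2.3), the oscillation of $Q$ on $I$ is at most $C\varepsilon_0R$. Moreover,

$$|\xi\cdot p|\le C\varepsilon_0R^{\kappa+1-1/q}\le C\varepsilon_0R.$$

So the oscillation of $\sigma h$ is also at most $C\varepsilon_0R$. But $\sigma h\le3R/2$ at one endpoint and $\sigma h\ge4R$ at the other. This is impossible if $\varepsilon_0$ is small. $\square$

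2.3. *Construction of an approximate symmetry.* Let $N=2^{n+1}$, and let $\mathbf P=(P_1,\dots,P_N)$ be polynomials in $(z,v)$. A *configuration* is a list of $N$ points $(z_i,v_i)\in R^{n+1}\times R^n$, where $z_i=(t_i,x_i)$. Repetitions are allowed. For $\lambda>0$, call the configuration *$\lambda$-movable* if there are vectors $Z_i=(\sigma_i,\xi_i)$ such that, for all $i$ and $j$,

$$\sigma_1=1,\qquad|\xi_i|\le\lambda|x_i|,\qquad|Z_i-Z_j|\le\lambda|z_i-z_j|,\tag{2.5}$$

$$|Z_i\cdot\nabla_zP_i|\le\lambda\big(|P_i|+|v_i||\nabla_vP_i|\big)\quad\text{at }(z_i,v_i).\tag{2.6}$$

Let $B_\lambda(\mathbf P)$ be the set of values of $t_1$ taken by configurations which are not $\lambda$-movable. This set decreases as $\lambda$ increases.

LEMMA 2.4. *For each $D$ there is $A=A(n,D)\ge1$ such that the following hold whenever the $P_i$ have degree at most $D$.*

(a) *$B_\lambda(\mathbf P)$ is a union of at most $A$ intervals, possibly degenerate, each of length at most $A/\lambda$.*

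(b) *For each $\tau$ there is $d_0>0$, depending on $\tau$ and $\mathbf P$, such that $t\notin B_\lambda(\mathbf P)$ whenever $|t-\tau|<d_0$ and $\lambda|t-\tau|\ge2A^2$.*

PROOF. We use the Tarski–Seidenberg theorem, semialgebraic choice and $C^1$ cell decomposition [9, Chapters 2, 6, 7]. Regard $\omega=(\lambda,\mathbf P)$ as a point of a Euclidean space. The set $\mathcal B=\{(\omega,t):t\in B_\lambda(\mathbf P)\}$ is semialgebraic. Choose, semialgebraically in $(\omega,t)\in\mathcal B$, a configuration with $t_1=t$ which is not $\lambda$-movable.

Consider the following finitely many functions $f$ on $\mathcal B$: the coordinates of $x_i$, of $v_i$ and of $z_i-z_j$, and the values $P_i(z_i,v_i)$. Decompose $\mathcal B$ into cells, with $t$ as last coordinate, on which every $f$ is $C^1$ and has constant sign. The fibre of a cell over $\omega$ is empty, a point or an open interval. After refining, we may suppose that on cells with interval fibres each $|f'|-\lambda|f|$ also has constant sign, where $f'=\partial f/\partial t$. The number of cells depends only on $n$ and $D$. It remains to bound the length of an interval fibre $S$.

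Suppose that $|f'|\le\lambda|f|$ for every $f$ at some point of $S$. Then the vectors $Z_i=z_i'$ satisfy (2.5). They also satisfy (2.6), because

$$Z_i\cdot\nabla_zP_i=\big(P_i(z_i,v_i)\big)'-v_i'\cdot\nabla_vP_i.$$

This contradicts the choice of configuration. Hence some $f$ satisfies $|f'|>\lambda|f|$ throughout $S$. This $f$ does not vanish on $S$, and $\log|f|$ is monotone there, with derivative exceeding $\lambda$ in absolute value.

The graph of $f$ over $\mathcal B$ is described by sign conditions on finitely many polynomials in $(\omega,t,y)$. For fixed $\omega$ it has no interior in the $(t,y)$-plane. Each of its points is therefore a zero of one of those polynomials which do not vanish identically for this $\omega$. Taking their product, we find a relation

$$\sum_{j=0}^ma_j(t)f(t)^j=0\quad\text{on }S.$$

Here the $a_j$ are polynomials of degree at most $m$, not all zero, and $m$ depends only on $n$ and $D$.

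The nonzero $a_j$ have at most $m(m+1)$ complex roots in all. So any bounded interval $S_0\subset S$ contains an interval $S_1$, of length $|S_0|/(3(m^2+m+1))$, whose distance from each root is at least $|S_1|$. On $S_1$ each nonzero $|a_j|$ varies by a factor of at most $2^m$.

Fix $t_*\in S_1$. At any $t\in S_1$, the largest term of the relation is at most $m$ times the second largest, in absolute value. Thus, for some $i\ne j$ with $a_i,a_j\not\equiv0$,

$$\Big|(i-j)\log|f(t)|+\log|a_i(t_*)/a_j(t_*)|\Big|\le C(m).$$

The values of $\log|f|$ on $S_1$ therefore lie in a set whose measure is bounded in terms of $m$. So $\lambda|S_1|$ is bounded in terms of $m$, which proves (a).

For (b), observe that $\{s>0:\tau+s\in B_{2A^2/s}(\mathbf P)\}$ is semialgebraic. If it accumulates at $0$, it contains an interval $(0,d)$. By monotonicity in $\lambda$, we then have $(\tau,\tau+d)\subset B_{2A^2/d}(\mathbf P)$. By (a), the latter set has measure at most $d/2$, a contradiction. The same argument applies to the left of $\tau$, and monotonicity gives (b). $\square$

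We pass from $N$ points to a whole arc by the following theorem of Fefferman and Shvartsman [10, Theorem 1.1].

*Let $K$ assign a nonempty compact convex subset of $R^m$ to each point of a metric space. Suppose that, on every subset of at most $2^m$ points, $K$ has a selection with Lipschitz constant at most $\lambda$. Then $K$ has a selection on the whole space with Lipschitz constant at most $\gamma\lambda$, where $\gamma$ depends only on $m$.*

PROPOSITION 2.1. *There is $\varepsilon\in(0,\frac14]$, depending on $L$ and $M$, with the following property for all large $R$. Let $I$ be a passage at level $R$, and let $\mathcal P$ be a family of polynomials. Suppose that for almost every $t\in I$ some $P_t\in\mathcal P$ satisfies*

$$|L-P_t|+|\nabla_z(L-P_t)|+|v||\nabla_v(L-P_t)|\le R\quad\text{at }(z(t),\dot x(t)).\tag{2.7}$$

*Then $I$ meets $B_\lambda(\mathbf P)$ for some $\mathbf P\in\mathcal P^N$, where $\lambda=\varepsilon R^\kappa$.*

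PROOF. Suppose not. We may assume $\lambda\ge1$. Let $I'$ be the subset of $I$, of full measure, on which (2.2), (2.7) and Lemma 2.1 hold. Give $I'$ the metric $|z(t)-z(t')|$. For $t\in I'$, let $K(t)$ be the compact convex set of those $Z=(\sigma,\xi)\in R^{n+1}$ for which

$$|\sigma-1|\le\tfrac12,\qquad|\xi|\le\lambda M,\qquad|Z\cdot\nabla_zP_t|\le\lambda\big(|P_t|+|v||\nabla_vP_t|\big)\ \text{ at }(z(t),\dot x(t)).$$

Take any $t_1,\dots,t_N\in I'$. The configuration $(z(t_i),\dot x(t_i))$ is $\lambda$-movable for $(P_{t_1},\dots,P_{t_N})$. The resulting vectors $Z_i$ satisfy

$$|\sigma_i-1|\le|Z_i-Z_1|\le2\lambda R^{-\kappa}\le\tfrac12,$$

so that $Z_i\in K(t_i)$. In particular the sets $K(t)$ are nonempty, and the hypothesis of the selection theorem holds.

We obtain a selection $Z$ with $|Z(t)-Z(t')|\le\gamma\lambda|z(t)-z(t')|$. Since $z$ is Lipschitz on $I$, this selection extends to a Lipschitz function on $I$, and $|\dot Z|\le2\gamma\lambda|\dot x|$ almost everywhere. On $I'$, by (2.7) and Lemma 2.1,

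$$|Z\cdot\nabla_zL|\le|Z|R+\lambda\big(|L|+|\dot x||p|+R\big)\le C\lambda R|\dot x|.$$

If $\varepsilon$ is small enough compared with $\varepsilon_0$, then $Z$ satisfies (2.4). This contradicts Lemma 2.3. $\square$

2.4. *End of the proof.* Let $U_R$ be the set of $\tau\in[a,b]$ such that some solution with $|x|\le M$ has a passage at level $R$ inside $[\tau-R^{-\kappa},\tau+R^{-\kappa}]$. For positive integers $M$ and $j$, let $E_{M,j}$ be the closure of $\bigcap_{R\ge j}U_R$. By Lemma 2.2, every $\Sigma(x)$ lies in one of these sets.

Their definition does not involve $k$. It therefore suffices to prove, for finite $k$ and large $R$, that $U_R$ can be covered by

$$CR^{\kappa\Delta/(k-1)}(\log R)^N\quad\text{intervals of length }R^{-\kappa}.\tag{2.8}$$

From now on the constants may depend on $k$.

On a passage we have $1\le|\dot x|\le W$, where $W=CR^{1/\mu}$. Put $r=W^{-q/(k-1)}$, which is at most $\frac12$ for large $R$. Cover the region $\{a\le t\le b,\ |x|\le M,\ 1\le|v|\le W\}$ by at most $Cr^{-(2n+1)}\log W$ sets

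$$\{|z-z_0|\le r,\ |v-v_0|\le r|v_0|\}$$

with centres in the region. Let $\mathcal P$ consist of the Taylor polynomials of $L$ of degree $k-1$ at the centres.

In the variables $(z,v/|v_0|)$, the derivatives of $L$ of order $k$ on such a set are at most $CW^q$, by (H2)$_k$. With the corresponding Taylor polynomial, the left side of (2.7) is thus at most $Cr^{k-1}W^q=C\le R$. By Proposition 2.1, every point of $U_R$ is within $R^{-\kappa}$ of $B_\lambda(\mathbf P)$ for some $\mathbf P\in\mathcal P^N$. By Lemma 2.4(a), $U_R$ is then covered by

$$C\big(r^{-(2n+1)}\log W\big)^N$$

intervals of length $R^{-\kappa}$. This is (2.8), with $\Delta$ as in (2.1).

Now assume (H3)$_k$, so that $\kappa=1/q$. We may suppose $k-1>q^2/2$, since otherwise the asserted bound is trivial. Put $r=R^{-q/(2(k-1))}\ge R^{-\kappa}$. Cover $\{a\le t\le b,\ |x|\le M\}$ by $Cr^{-(n+1)}$ balls of radius $r$ centred in it. For each centre, form a polynomial $P$ by replacing every $c_\beta$ with its Taylor polynomial of degree $k-1$.

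For any passage $I$, the set $z(I)$ lies within $3r$ of one centre. By Lemma 2.1(c), the left side of (2.7) for the corresponding $P$ is at most $Cr^{k-1}R^{q/2}=C$. We may therefore use Proposition 2.1 with $\mathcal P=\{P\}$. So $Cr^{-(n+1)}$ intervals suffice, and (2.8) holds with $\Delta=(n+1)q^2/2$.

The last assertion of the theorem follows from the next lemma, a standard construction (compare [3]).

LEMMA 2.5. (a) *Let $2\le k<\infty$. A compact set $E\subset[a,b]$ with $\overline{\dim}\,E<1/(2k)$ is the set of critical values in $[a,b]$ of a $C^k$ function $R\to R$.*

(b) *A countable union of compact subsets of $[a,b]$ of box dimension zero is the set of critical values in $[a,b]$ of a $C^\infty$ function $R\to R$.*

PROOF. (a) Let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of the components, or gaps, of $(a-1,b+1)\setminus E$. If $s>\overline{\dim}\,E$, there are at most $C\ell^{-s}$ gaps of length at least $\ell$. Hence $\ell_i\le Ci^{-1/s}$, and $\ell_ii^{2k}\to0$.

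Let $y_i$ be the sum of $j^{-2}$ over the gaps $j$ lying to the left of gap $i$. Choose $\psi\in C^\infty(R)$, positive on $(0,1)$ and zero elsewhere, with integral one. Define $g$ by

$$g(0)=a-1,\qquad g'(y)=\sum_i\ell_ii^2\,\psi\big(i^2(y-y_i)\big).$$

The terms are nonzero on disjoint intervals and tend to zero in $C^{k-1}$. So $g\in C^k$.

Since $E$ is null, $g$ maps $(y_i,y_i+i^{-2})$ onto the $i$th gap. Its derivative is positive on these intervals and zero elsewhere. Its critical values are therefore exactly $E\cup\{a-1,b+1\}$.

(b) If $\overline{\dim}\,E=0$, the function just constructed is $C^\infty$. It equals $a-1$ on one half-line and $b+1$ on another. Join translates of these functions, one for each of the given sets, reflecting every second one by $y\mapsto-y$. $\square$

This completes the proof of Theorem 2.1.

**3. Lagrangians which are polynomial in the velocity.** We now show that the description of $T(L)$ is complete, and then study single solutions. Both of our examples depend on a form of Manià's estimate [12].

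LEMMA 3.1. *Let $0<\nu<1$, $j\ge0$ and $q(1-\nu)\ge j+1$. There is $c_0=c_0(\nu,j,q)>0$ with the following property. Let $0<\delta\le1$, and let $\phi$ be a real arc on $[0,\delta]$ which is Lipschitz near $0$ and satisfies $\phi(0)\le0$ and $\phi(\delta)\ge\delta^\nu$. Then there is an interval $S\subset(0,\delta]$ such that*

$$0\le\phi(s)\le\tfrac12s^\nu\ \text{ on }S,\qquad\int_Ss^j|\dot\phi|^q\,ds\ge c_0.$$

PROOF. For small $s>0$ we have $\phi(s)<\frac14s^\nu$. So there is an interval $S=[s_1,s_2]$ on which $\frac14s^\nu\le\phi\le\frac12s^\nu$, with equality on the left at $s_1$ and on the right at $s_2$.

Put $\theta=1+j/(\nu q)$. Since $s\ge\phi^{1/\nu}$ on $S$, Jensen's inequality gives

$$\int_Ss^j|\dot\phi|^q\,ds\ge\theta^{-q}\int_S|(\phi^\theta)'|^q\,ds\ge\theta^{-q}(2^{-\theta}-4^{-\theta})^q\,s_2^{\,j+1-q(1-\nu)}.$$

The last factor is at least one. $\square$

3.1. *Every set of critical values occurs.* Write $x=(u,y)\in R\times R^{n-1}$, and let $v_1$ be the first component of $v$.

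**THEOREM 3.1.** *Let $n\ge2$ and $g\in C^k(R^{n-1})$, where $2\le k\le\infty$. The Lagrangian*

$$L_g=|v|^2+\big(u^3-(t-g(y))^2\big)^2v_1^{16}$$

*satisfies (H3)$_k$, and $T(L_g)$ is exactly the set of critical values of $g$ in $[a,b]$.*

PROOF. The first assertion is clear. Put $G=u^3-(t-g(y))^2$.

Let $\tau=g(y_0)\in[a,b]$, where $\nabla g(y_0)=0$. We exhibit a solution having $\tau$ as a bad endpoint. Suppose $\tau<b$; the case $\tau=b$ is symmetric. Write $s=t-\tau$, and let $(u,y)$ be a solution on $[\tau,\tau+\delta]$ joining $(0,y_0)$ to $(\delta^{2/3},y_0)$.

Comparison with the arc $(s^{2/3},y_0)$ gives $J\le\frac43\delta^{1/3}$. Hence $|y-y_0|^2\le\frac43\delta^{1/3}s$. For small $\delta$ it follows that

$$|g(y)-\tau|\le C|y-y_0|^2\le s/2,\qquad\text{so that}\qquad(t-g(y))^2\ge s^2/4.$$

Suppose the solution is Lipschitz near $\tau$. Apply Lemma 3.1 to $\phi(s)=u(\tau+s)$, with $\nu=2/3$, $j=4$ and $q=16$. On $S$ we have $u^3\le s^2/8$, and so $|G|\ge s^2/8$. Thus $J\ge c_0/64$, which is false for small $\delta$. Therefore $\tau\in T(L_g)$.

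Conversely, let $x$ be a solution and let $\tau\in\Sigma(x)$. Suppose that $\tau$ is not a critical value of $g$. Then at the point $z(\tau)$ one of the following cases occurs. In each we define a $C^1$ vector field $Z$ near $z(\tau)$, in the coordinates $(t,u,y)$.

- If $\nabla g(y)\ne0$, take $Z=(1,0,\nabla g/|\nabla g|^2)$.
- If $u\ne0$, take $Z=(1,\,2(t-g)/(3u^2),\,0)$.
- If $G\ne0$, take $Z=(1,0,0)$.

In the first two cases $Z\cdot\nabla G=0$, and in the third $|Z\cdot\nabla G|\le C|G|$. So $|Z\cdot\nabla_zL_g|\le CL_g$ near $z(\tau)$.

By Lemma 2.2 there are passages near $\tau$ at every large level $R$. By Lemma 2.1, the function $Z(z(t))$ satisfies (2.4) on them once $R$ is large enough. This contradicts Lemma 2.3. $\square$

Combining Theorem 2.1, Lemma 2.5(b) and Theorem 3.1, we obtain the answer to our question.

**COROLLARY 3.1.** *For $S\subset[a,b]$ the following are equivalent.*

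(i) *$S\subset T(L)$ for some $n$ and some $L$ satisfying (H1) and (H2)$_\infty$.*

(ii) *$S$ is contained in a countable union of compact sets of box dimension zero.*

(iii) *$S$ consists of critical values of a $C^\infty$ function $R\to R$.*

*When they hold, one can take $n=2$ and $L$ of degree 16 in $v$.*

Whitney [17] constructed functions in $C^k(R^{k+1})$ whose critical values contain an interval. Together with Lemma 2.5(a), this gives the following.

**COROLLARY 3.2.** *Let $2\le k<\infty$, and consider Lagrangians satisfying (H3)$_k$ with $q=16$. For $n=2$, the set $T(L)$ can be any compact subset of $[a,b]$ of upper box dimension less than $1/(2k)$. For $n=k+2$, it can be all of $[a,b]$.*

So the order $1/k$ in (2.1) cannot be improved. Also, for $q=16$, the number of derivatives needed in (H3) to make $T(L)$ null grows linearly with $n$. The upper bound for this number comes from Theorem 2.1, and the lower bound from Corollary 3.2.

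3.2. *The points of bad behaviour of a single solution.* For one solution much more is true, and the dimension $n$ plays no part.

**THEOREM 3.2.** *Assume (H3)$_k$ with $k\ge q^2$. Then $\Sigma(x)$ is finite for every solution $x$.*

PROOF. We may take $k=q^2$, and we have $\kappa=1/q$. Constants may now depend on $x$. Since $\Sigma(x)$ is compact, it suffices to show that it has no accumulation point.

Suppose that $\tau$ is one. Form the polynomial $P$ by replacing every coefficient $c_\beta$ with its Taylor polynomial of degree $k-1$ at $z(\tau)$. Put $\mathbf P=(P,\dots,P)$, and take $A$ and $d_0$ from Lemma 2.4.

Choose $\tau'\in\Sigma(x)$ with $d=|\tau'-\tau|$ positive and small. Define $\lambda$ and $R$ by

$$\lambda=\varepsilon R^{1/q}=4A^2/d.$$

Then $R$ is a constant multiple of $d^{-q}$, and $R^{-1/q}\le d/2$. For small $d$, Lemma 2.2 applied at $\tau'$ gives a passage $I$ at level $R$ on which

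$$d/2\le|t-\tau|\le3d/2<d_0.$$

On $I$ we have $\lambda|t-\tau|\ge2A^2$. By Lemma 2.4(b), $I$ does not meet $B_\lambda(\mathbf P)$.

On the other hand, $\dot x\in L^2$, so that $|z(t)-z(\tau)|\le Cd^{1/2}$ on $I$. By Lemma 2.1(c), we also have $1\le|\dot x|\le Cd^{-q/2}$ there. With $P_t=P$, the left side of (2.7) is therefore at most

$$C|z(t)-z(\tau)|^{k-1}|\dot x|^q\le Cd^{(q^2-1)/2}d^{-q^2/2}=Cd^{-1/2}.$$

This is less than $R$ for small $d$. By Proposition 2.1, $I$ meets $B_\lambda(\mathbf P)$, a contradiction. $\square$

Taking $k\ge256$ and $n=k+2$ in Corollary 3.2, we get a Lagrangian for which every instant is bad for some solution, while no solution has infinitely many bad points.

3.3. *The case in which the coefficients have few derivatives.* Theorem 3.2 fails for any fixed finite $k$ if $q$ is allowed to be large, even in the scalar case.

PROPOSITION 3.1. *Let $1\le k<\infty$, and let $E\subset(0,1)$ be a nonempty compact set with $\overline{\dim}\,E<1$. Let $q$ be an even integer such that*

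$$q>\frac{2k+4}{1-\overline{\dim}\,E}.$$

*There are a nonnegative function $c\in C^k(R^2)$ and boundary values on $[0,1]$ such that, for $L=v^2+c(t,x)v^q$, every solution with these boundary values satisfies $E\subset\Sigma(x)$.*

PROOF. Put $\eta=(k+2)/q$ and $\nu=1-\eta$. Since $2\eta<1-\overline{\dim}\,E$, the arc

$$\bar x(t)=\int_0^t\operatorname{dist}(s,E)^{-\eta}\,ds$$

has square summable derivative on $[0,1]$. It is increasing, and

$$|\bar x(t)-\bar x(\tau)|\ge|t-\tau|^\nu\qquad\text{for }\tau\in E,\ t\in[0,1].\tag{3.1}$$

Let $\Gamma$ be its graph, and let $\rho$ be the regularized distance to $\Gamma$ [15, Chapter VI, §2]. Thus $\rho$ is comparable to $\operatorname{dist}(\cdot,\Gamma)$, it is smooth off $\Gamma$, and $|\partial^\alpha\rho|\le C_\alpha\rho^{1-|\alpha|}$ there. For any $K>0$, the function $c=K\rho^{k+1}$ is of class $C^k$.

Let $x$ be a solution with the boundary values of $\bar x$. Then

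$$J(x)\le J(\bar x)=\int_0^1\dot{\bar x}^2\,dt,$$

a bound independent of $K$.

Suppose that $x$ is Lipschitz near some $\tau\in E$. If $x(\tau)\le\bar x(\tau)$, put $\phi(s)=x(\tau+s)-\bar x(\tau)$ on $[0,1-\tau]$. Otherwise put $\phi(s)=\bar x(\tau)-x(\tau-s)$ on $[0,\tau]$. The two cases are symmetric, and we treat the first.

By (3.1), Lemma 3.1 applies with $j=k+1$. Let $s\in S$, and consider any $s'\le 1-\tau$ with $|s'-s|<s/4$. Then

$$\bar x(\tau+s')-x(\tau+s)\ge(3s/4)^\nu-\tfrac12s^\nu\ge s/4.$$

So $z(\tau+s)$ is at distance at least $s/4$ from $\Gamma$. It follows that

$$J(x)\ge c_1K\int_Ss^{k+1}|\dot\phi|^q\,ds\ge c_1c_0K,$$

where $c_1>0$ is independent of $K$ and $\tau$. For large $K$ this is a contradiction. $\square$

In particular, $E$ may be a Cantor set of box dimension zero whenever $q>2k+4$ is even. For even $q\ge 8$, the least order of differentiability for which Theorem 3.2 holds therefore lies between $q/2-2$ and $q^2$. We have not determined its exact value. Nor have we decided whether a single solution can have infinitely many bad points under (H1) and (H2)$_\infty$ alone.
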